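# Mechanism Design via Machine Learning When Bidders Have a Stake in What Is Learned

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mechanism Design, Machine Learning, Profit Maximization, Externalities, Public Decisions, Network Effects, Truthfulness in Expectation.

## Abstract

Balcan, Blum, Hartline and Mansour showed that a seller can learn nearly optimal prices from the bids themselves, provided that no bidder cares how its bid affects anything but its own offer. We study a seller who must make one public decision from a finite class $\mathcal G$, when every bidder has an arbitrary private stake in that decision whether or not it buys. We assume unlimited supply, $n$ risk-neutral quasi-linear bidders, and values, stakes and prices in $[0,h]$. We give prior-free mechanisms that are *exactly* truthful in expectation and lose only $O(h\min\{\sqrt n\log(n|\mathcal G|),\ n^{2/3}\log^{1/3}|\mathcal G|\})$ in expected profit against the best decision in $\mathcal G$. The dependence on $n$ is optimal up to a logarithm, whereas universally truthful mechanisms can be forced to lose $\Omega(hn)$.

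The method extends to combinatorial auctions in which preferences depend arbitrarily on total sales, with equilibria whose adoption rates are bounded away from 0 and 1 as the benchmark. Finally, for three or more decisions, we characterize the continuous additive objectives that truthful mechanisms can asymptotically optimize under every choice of costs.

## 1 Introduction

Balcan, Blum, Hartline and Mansour [2], building on the random sampling auction of [5], reduced profit maximization to learning. Their mechanism learns a pricing function from one half of the bidders and applies it to the other half. It is truthful because a bidder's report influences only things that the bidder does not care about.

Much of what a seller learns from a market cannot be kept away from those who were surveyed. A firm launches one product, a service provider builds one multicast tree, and a piece of software has one user base. A bidder may care about these outcomes even if it buys nothing. Such a bidder can gain by overstating its demand for the outcomes it likes. Sampling does not prevent this, and neither does refusing to sell to bidders who are pivotal.

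There is reason to expect that exact truthfulness must then be given up. Roberts' theorem [15] says that a deterministic truthful rule onto three or more public outcomes, with unrestricted valuations, must be an affine maximizer of welfare. McSherry and Talwar [13] select a single profitable pricing function for everyone, but their mechanism is only approximately truthful.

We show that exact truthfulness can be kept, in expectation over the mechanism's coins, and we determine which other objectives allow it.

**Profit maximization with stakes.** Each decision $g\in\mathcal G$ has a cost and determines what is offered to each bidder. A bidder's values for the offered options may depend arbitrarily on $g$, and so may its stake. We give two mechanisms. The first loses $O(\epsilon h)$ per bidder once $n\ge\epsilon^{-3}\ln|\mathcal G|$ (Theorem 1), so the market size is linear in $\ln|\mathcal G|$, as in [2]. The second loses $O(h\sqrt n\ln(n|\mathcal G|))$ in total (Theorem 2). A loss of $\Omega(h\sqrt n)$ is unavoidable even without stakes. Neither bound depends on the number of options.

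**Combinatorial auctions with network effects.** Here bidders care about the realized sales of $m$ goods, with no continuity or monotonicity assumed. We compete with the best price list in $\mathcal G$ at its best equilibrium, among equilibria in which each good is bought by between an $\epsilon$ and a $1-\epsilon$ fraction of the bidders. The loss is $O(\epsilon h)$ per bidder once $n\ge\mathrm{poly}(m/\epsilon)\ln(n|\mathcal G|)$ (Theorem 3).

**What can be learned truthfully.** A distribution over deterministic truthful mechanisms can be forced to lose $\Omega(hn)$, already with two decisions and one good (Theorem 4). For mechanisms that are truthful in expectation and $|\mathcal G|\ge3$, we characterize the continuous additive objectives that can be optimized with loss $o(n)$ under all costs. They may depend arbitrarily on the values for private options, but stakes may enter only as they do in weighted welfare (Theorem 5).

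The basic reduction is as follows. We draw the decision by exponential weights on a smoothed estimate of profit. We also ask each bidder for its stakes and use them twice. They receive a slight weight in the decision, and they determine a small correction to the bidder's own lottery over goods. The correction cancels the first-order gain from distorting one's demand. What remains is dominated by the cost of receiving the wrong goods, provided that prices carry a small random discount.

**The form of the solutions:** Our mechanisms sell lotteries and charge side payments. Truthfulness and participation hold in expectation, for every report of the other bidders. The mechanisms weigh every member of $\mathcal G$, so unlike those of [2] they are not black-box reductions to approximation algorithms. Stakes may concern the public decision or total sales, but not the allocation of a particular other bidder.

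**Related work:** The closest result is that of Nissim, Smorodinsky and Tennenholtz [14]. They make the exponential mechanism of [13] exactly truthful, without money, by occasionally holding agents to their reports. They need finite type spaces and a positive gap by which every lie can be punished. Here types are continuous, and no private allocation distinguishes two types that differ only in their stakes. Huang and Kannan [8] showed that exponential weights on *welfare* are exactly truthful, with a log-partition function as the utility. Our first mechanism uses a difference of two such functions.

Approximate truthfulness in large markets and games is studied in [1, 3, 11]. Fiat et al. [4] use strictly convex menus to limit the effect of spite and altruism. Auctions with externalities are studied with a prior in [9], and without one in [6], where types are single-parameter. Our use of discounts adapts an argument credited to Nisan in [2, Theorem 12].

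**Structure of this paper:** Section 2 gives the model and Section 3 the reductions. Section 4 treats network effects. Section 5 contains the lower bounds and the characterization, and Section 6 lists open problems.

## 2 Definitions

There are $n$ bidders. We scale money so that $h=1$.

**Definition 1** *A* comparison class *$\mathcal G$ is a finite set of public decisions. A decision $g$ has a cost $c(g)$. It makes available to bidder $i$ a finite set of options $a$, with list prices $p_i^g(a)\in[0,1]$. The option $\emptyset$ is always available at price 0.*

Options and prices may depend on public attributes of the bidder. Supply is unlimited, so any combination of available options is feasible.

The private *type* of bidder $i$ consists of *stakes* $b_i(g)\in[0,1]$ and *values* $v_i(g,a)\in[0,1]$, with $v_i(g,\emptyset)=0$. If $g$ is chosen and the bidder receives $a$ for a payment $\pi$, its utility is
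$$b_i(g)+v_i(g,a)-\pi .$$
When $g$ is simply imposed, each bidder buys an option maximizing $v_i(g,a)-p_i^g(a)$, with ties broken toward the higher price. The *profit* of $g$ is the sum of these prices minus $c(g)$, and $\mathrm{OPT}_{\mathcal G}$ is the largest profit of any $g\in\mathcal G$.

A mechanism maps reported types to payments and to a lottery over a decision and one available option per bidder. Its *loss* is $\mathrm{OPT}_{\mathcal G}$ minus its expected profit.

**Definition 2** *A mechanism is* truthful *if, whatever the others report, each bidder maximizes its expected utility by reporting its type. We also require that payments are nonnegative and that the all-zero report pays nothing. A* universally truthful *mechanism is a distribution over deterministic truthful mechanisms.*

The zero report represents abstention, so a bidder does at least as well by taking part as by abstaining. For a type $T=(b,v)$ and a lottery $X$ over pairs $(g,a)$, let $\langle T,X\rangle$ be the expectation of $b(g)+v(g,a)$. We use the following standard criterion [16].

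**Lemma 1** *Fix the others' reports, and let $X(T)$ be the lottery that a bidder obtains by reporting $T$. Suppose that a function $U$ satisfies*
$$U(T')\ge U(T)+\langle T'-T,X(T)\rangle\quad\text{for all }T,T'.\tag{1}$$
*Then the payment $\langle T,X(T)\rangle-U(T)+U(0)$ meets Definition 2 for this bidder.*

*Proof:* By (1), type $T'$ obtains at most $U(T')-U(0)$ from any report, and it obtains exactly this from the truth. Taking $T'=0$ in (1) shows that payments are nonnegative. The payment at $T=0$ is zero. ■

### 2.1 Examples

**Attribute auctions and item pricing.** With no stakes or costs, and with options and values that do not depend on $g$, these are the pricing problems of [2].

**Product design and multicast pricing.** A decision specifies a product line, or a tree to be built, together with prices. Only what is built can be sold. The stake $b_i(g)$ may reflect a competing business, or a preference about where cable is laid.

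**Network effects.** The public outcome may be the vector of sales itself. The mechanism must then make the allocation agree with the outcome it has drawn, as we do in Section 4.

## 3 Generic Reductions

We first show how to implement any sufficiently stable selection rule. Let $O$ be a finite set of public outcomes. When an outcome and a bidder are fixed, $v$ denotes that bidder's vector of values under that outcome. Throughout, $\Delta$ denotes a primed quantity minus the unprimed one.

A *menu* assigns to each $v$ a lottery $x(v)$ over options and a number $u(v)$, such that $u(0)=0$ and
$$B(v',v):=u(v')-u(v)-\langle x(v),v'-v\rangle\ge0 .$$
The menu sells $x(v)$ at price $\langle x(v),v\rangle-u(v)$. Thus $B(v',v)$ is what a bidder with values $v'$ loses by claiming $v$. Note that $0\le u\le1$ and $B\le2$.

Suppose that we have a menu $(x_{i,o},u_{i,o})$ for each bidder and outcome. Suppose also that each outcome has a score $S_o$, which depends only on the values $v_1(o,\cdot),\dots,v_n(o,\cdot)$.

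**Definition 3** *The scores are $\kappa$-*stable *if the following holds for all $i$ and $o$ and all values of the other bidders. Let $s(v)$ be $S_o$ as a function of bidder $i$'s values. There are vectors $\gamma(v)$, with coordinates summing to zero, such that for all $v,v'$:*

(a) *$|\gamma_a(v)|\le x_a(v)/6$ for every option $a$;*

(b) *$|s(v')-s(v)-\langle\gamma(v),v'-v\rangle|\le B(v',v)/6$;*

(c) *$(s(v')-s(v))^2\le\kappa B(v',v)/4$.*

The mechanism CEW (Corrected Exponential Weights) is the following.

1. Let $z_{i,o}=b_i(o)+u_{i,o}(v_i(o,\cdot))$. Draw the outcome from $Q(o)\propto\exp(S_o+\kappa\sum_jz_{j,o})$.
2. Let $P_i$ be the distribution with $P_i(o)\propto Q(o)e^{-\kappa z_{i,o}}$, and let $\theta_{i,o}=(1-P_i(o)/Q(o))/\kappa$. Under outcome $o$, give bidder $i$ the lottery $x_{i,o}+\theta_{i,o}\gamma_{i,o}$.
3. Charge bidder $i$ as in Lemma 1, with $U=\frac1\kappa\ln\mathbf E_{P_i}[e^{\kappa z_{i,o}}]$.

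### 3.1 The Basic Analysis

**Lemma 2** *If the scores are $\kappa$-stable and $0<\kappa\le1/4$, then CEW is truthful. Each bidder pays at least $\mathbf E_Q[\langle x,v\rangle-u-3|\langle\gamma,v\rangle|]$.*

*Proof:* Fix a bidder and the others' reports, and drop the index $i$. Since $z_o\in[0,2]$, we have $e^{-2\kappa}\le P(o)/Q(o)\le e^{2\kappa}\le2$ and $|\theta_o|\le3$. By (a), step 2 defines a lottery.

Let $\Lambda(y)=\ln\sum_o\exp(y_o+\kappa\sum_{j\ne i}z_{j,o})$. This convex function does not depend on the bidder's report, and
$$\kappa U=\Lambda(s+\kappa z)-\Lambda(s).$$
Its gradients at these two points are $Q$ and $P$.

Now compare two types. By convexity, the first term increases by at least $\mathbf E_Q[\Delta s+\kappa\Delta z]$. By (c) we have $|\Delta s_o|\le1$, so the second term increases by $\ln\mathbf E_P[e^{\Delta s}]\le\mathbf E_P[\Delta s+(\Delta s)^2]$. Therefore
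$$\Delta U\ \ge\ \mathbf E_Q\Big[\Delta z+\theta\,\Delta s-\frac2\kappa(\Delta s)^2\Big].$$
Substituting $\Delta z=\Delta b+\langle x,\Delta v\rangle+B$ and applying (b) and (c), we get
$$\Delta U\ \ge\ \mathbf E_Q\big[\Delta b+\langle x+\theta\gamma,\Delta v\rangle\big]+\mathbf E_Q\big[B-\tfrac12B-\tfrac12B\big].$$
This is (1). Finally, $U(0)=0$, and convexity of $\Lambda$ gives $U\le\mathbf E_Q[z]$. So the payment is at least $\mathbf E_Q[\langle x+\theta\gamma,v\rangle-u]$. ■

### 3.2 Random Discounts

Profit is discontinuous in the values, so it is not a stable score. We smooth it along a single direction, which is why the number of options will not matter.

Fix a price list $p$. For a discount $\tau\in\mathbb R$, let
$$w_\tau(v)=\max_a\,[v_a-(1-\tau)p_a].$$
Let $a_\tau$ be a maximizer of highest price, with further ties broken in a fixed order, and let $q(\tau)$ be its list price. The function $\tau\mapsto w_\tau$ is convex with right derivative $q(\tau)$, so $q$ is nondecreasing. For a second vector $v'$, define $q'$ likewise, and let
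$$B_\tau=w_\tau(v')-w_\tau(v)-(v'-v)_{a_\tau}\in[0,2].$$
This is the loss of $v'$ from taking $a_\tau$ at discount $\tau$.

**Lemma 3** *For every $\tau$ and every $\delta>0$, we have $|q(\tau)-q'(\tau)|\le B_\tau/\delta+q'(\tau+\delta)-q'(\tau-\delta)$.*

*Proof:* At discount $\tau+\delta$, option $a_\tau$ gives $v'$ utility $w_\tau(v')-B_\tau+\delta q(\tau)$. The best option gives at most $w_\tau(v')+\delta q'(\tau+\delta)$. Hence $q(\tau)\le q'(\tau+\delta)+B_\tau/\delta$. Symmetrically, $q(\tau)\ge q'(\tau-\delta)-B_\tau/\delta$. Finally, $q'(\tau)$ lies between $q'(\tau-\delta)$ and $q'(\tau+\delta)$. ■

**Theorem 1** *For every comparison class $\mathcal G$ and every $\epsilon\in(0,1/2]$, there is a truthful mechanism whose expected profit on every profile is at least*
$$\mathrm{OPT}_{\mathcal G}-13\epsilon n-\frac{12}{\epsilon^2}\ln|\mathcal G|.$$

*Proof:* We run CEW with $O=\mathcal G$. The menu for $(i,g)$ sells $a_\tau$ at a random discount $\tau$. With probability $1-\epsilon$ the discount is uniform on $[0,\epsilon]$, and otherwise it is a random endpoint of this interval. So $u$, $x$ and $B$ are the expectations of $w_\tau$, the unit vector $e_{a_\tau}$, and $B_\tau$. Define
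$$r_{i,g}=\frac{w_\epsilon-w_0}{\epsilon}=\frac1\epsilon\int_0^\epsilon q(\tau)\,d\tau,\qquad S_g=\eta\Big(\sum_ir_{i,g}-c(g)\Big),$$
and take $\eta=\epsilon^2/12$, $\kappa=64\eta^2/\epsilon$ and $\gamma=\frac\eta\epsilon(e_{a_\epsilon}-e_{a_0})$.

Condition (a) holds because $x\ge\frac\epsilon2(e_{a_0}+e_{a_\epsilon})$. The left side of (b) equals $\frac\eta\epsilon|B_\epsilon-B_0|$, and $B\ge\frac\epsilon2(B_0+B_\epsilon)$, so (b) holds. The average of $B_\tau$ over $[0,\epsilon]$ is at most $2B$. Averaging Lemma 3 therefore gives $|\Delta r|\le2B/\delta+2\delta/\epsilon$ for all $\delta>0$. Hence $(\Delta r)^2\le16B/\epsilon$, which is (c). By Lemma 2 the mechanism is truthful.

The menu price is $\mathbf E[(1-\tau)q(\tau)]\ge(1-\epsilon)^2r\ge r-2\epsilon$, and $3|\langle\gamma,v\rangle|\le\epsilon/4$. So the expected profit is at least $\mathbf E_Q[S_g/\eta]-\frac94\epsilon n$.

Any distribution $Q(g)\propto e^{y_g}$ satisfies $\mathbf E_Q[y_g]\ge\max_gy_g-\ln|\mathcal G|$. Since $r_{i,g}\ge q(0)$, we have $\max_gS_g/\eta\ge\mathrm{OPT}_{\mathcal G}$. Thus
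$$\mathbf E_Q[S_g/\eta]\ge\mathrm{OPT}_{\mathcal G}-\frac{2\kappa n}\eta-\frac{\ln|\mathcal G|}\eta .$$
As $2\kappa/\eta=32\epsilon/3$, the theorem follows. ■

Choosing the cheapest decision and selling nothing loses at most $n$. Together with the choice $\epsilon=(\ln|\mathcal G|/n)^{1/3}$, this gives loss $O(n^{2/3}\ln^{1/3}|\mathcal G|)$ for all $n$.

### 3.3 Improving the Bounds

CEW gives every stake the same weight, and this biases the decision. But a bidder needs a say only where it is nearly indifferent between purchases, since only there are lies cheap. At a well-chosen discount few bidders are in that position, or else a deeper discount would be more profitable. We therefore learn the discount too, and weigh stakes accordingly.

**Theorem 2** *For every comparison class $\mathcal G$ and every $n\ge2$, there is a truthful mechanism whose loss on every profile is $O(\sqrt n\ln(n|\mathcal G|))$.*

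Let $M$ be a large absolute constant, and set $\epsilon=M/\sqrt n$ and $\eta=1/(M\sqrt n)$. Then $\eta\epsilon n=1$ and $\eta/\epsilon=M^{-2}$. Until the last line of the proof, constants in $O(\cdot)$ do not depend on $M$. We may assume that $1+\epsilon n(1+\ln n)\le n$, since otherwise a loss of $n$ meets the bound.

**Smoothing.** Let $\psi$ be the logistic density of scale $\epsilon$. Its first two derivatives are bounded in absolute value by $\psi/\epsilon$ and $\psi/\epsilon^2$, and $\psi(y)\le e^{-|y|/\epsilon}/\epsilon$.

A *state* is a pair $\omega=(g,t)$ with $t\ge0$. For a given bidder, let $u_\omega$, $x_\omega$ and $B_\omega$ be the averages of $w_\tau$, $e_{a_\tau}$ and $B_\tau$ against $\psi(t-\tau)\,d\tau$. Writing dots for derivatives in $t$, let
$$r_\omega=\dot u_\omega=\int\psi(t-\tau)q(\tau)\,d\tau,\qquad k_\omega=\ddot u_\omega=\int\psi(t-\tau)\,dq(\tau)\in[0,1/\epsilon].$$

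Call a function $\phi(\omega)$ *slow* if it is bounded, nonnegative and satisfies $|\dot\phi|\le\phi/\epsilon$. Every bounded convolution of $\psi$ with a nonnegative measure is slow and also satisfies $|\ddot\phi|\le\phi/\epsilon^2$. This includes $k_\omega$, $B_\omega$, the coordinates of $x_\omega$, and the constant 1.

**The public decision.** Define
$$R_\omega=\sum_jr_{j,\omega}-nt-c(g),\qquad\kappa_{j,\omega}=\frac{k_{j,\omega}}{8n},\qquad K_\omega=\sum_j\kappa_{j,\omega}.$$
Let $P$ be the distribution on states with density proportional to $e^{\eta R_\omega}$. In this subsection, $\mathbf E$ is the expectation over two independent states $\omega=(g,t)$ and $\tilde\omega=(\tilde g,\tilde t)$ drawn from $P$. For a function $f$ on $\mathcal G$, write $Df=f(g)-f(\tilde g)$.

**Lemma 4** *If $\phi$ is slow, then $\mathbf E[K_\omega\phi(\omega)\mid g]\le\frac14\mathbf E[\phi(\omega)\mid g]$.*

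*Proof:* The function $\phi e^{\eta R}$ is nonnegative at $t=0$ and vanishes at infinity. Hence
$$\int_0^\infty\Big(\dot\phi+\eta\phi\Big(\sum_jk_j-n\Big)\Big)e^{\eta R}\,dt\le0 .$$
It follows that $\mathbf E[\phi\sum_jk_j\mid g]\le(n+\frac1{\eta\epsilon})\mathbf E[\phi\mid g]=2n\,\mathbf E[\phi\mid g]$. ■

The mechanism draws its decision from the distribution $Q$ defined by
$$\langle f,Q\rangle=\mathbf E\Big[f(g)+Df\sum_j\kappa_{j,\omega}Db_j\Big]\quad\text{for all }f.$$
The total mass of $Q$ is 1. Taking $f$ to be an indicator and applying Lemma 4 gives $\frac12P(g)\le Q(g)\le\frac32P(g)$.

**The correction.** Fix a bidder $i$ with type $(b,v)$, and fix the others' reports. Let
$$H(\omega,\tilde\omega)=b(g)+Db\Big(\sum_{j\ne i}\kappa_{j,\omega}Db_j+\tfrac12\kappa_{i,\omega}Db\Big),\qquad F(b,v)=\mathbf E[H].$$
Then $|H|\le1+K_\omega$, and the gradient of $F$ in $b$ is $Q$. Define
$$\alpha_\omega=\eta\big(\mathbf E_{\tilde\omega}[H(\omega,\tilde\omega)+H(\tilde\omega,\omega)]-2F\big),\qquad\beta_\omega=\frac{\mathbf E_{\tilde\omega}[(Db)^2]}{16n}.$$
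These satisfy $|\alpha_\omega|\le O(\eta)(1+K_\omega)$ and $|\beta_\omega|\le\eta\epsilon$. The correction to the bidder's allocation under decision $g$ is the vector
$$\Gamma_g=P(g)\,\mathbf E[\alpha_\omega\dot x_\omega+\beta_\omega\ddot x_\omega\mid g].$$

**Lemma 5** *Changing bidder $i$'s report changes each $Q(g)$ by a factor $1\pm O(\eta)$. Moreover, for any type $(b',v')$,*
$$F(b',v')-F(b,v)\ge\langle\Delta b,Q\rangle+\langle\Delta v,\Gamma\rangle-O(\eta/\epsilon)\,\mathbf E[B_\omega].$$

*Proof:* Let $\mu_\omega=\int\psi(t-\tau)|q(\tau)-q'(\tau)|\,d\tau$. This function is slow and at most 1. It satisfies $|\Delta r_\omega|\le\mu_\omega$ and $|\Delta\kappa_{i,\omega}|\le\eta\mu_\omega$. Averaging Lemma 3, and using that $k'$ is slow, we get
$$\mu_\omega\le\frac{B_\omega}\delta+r'_{(g,t+\delta)}-r'_{(g,t-\delta)}\le\frac{B_\omega}\delta+6\delta k'_\omega\qquad(0<\delta\le\epsilon),\tag{2}$$
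where $r'$ and $k'$ are given by the same formulas at negative $t$. Taking $\delta=\epsilon\mu_\omega/12$ shows that $\mu_\omega^2\le24B_\omega/\epsilon$.

Let $\ell_\omega=\eta\Delta r_\omega$. Replacing $v$ by $v'$ multiplies the density of $(\omega,\tilde\omega)$ by $J=e^{\ell_\omega+\ell_{\tilde\omega}}/(\mathbf E e^\ell)^2\ge1/2$. Taylor expansion gives
$$J-1=\ell_\omega+\ell_{\tilde\omega}-2\mathbf E\ell+O\big(\eta^2(\mu_\omega^2+\mu_{\tilde\omega}^2+\mathbf E\mu^2)\big).\tag{3}$$

*Step 1: the effect of values on $Q$.* For any $f$,
$$\langle f,Q(b,v')-Q(b,v)\rangle=\frac{\mathbf E[(e^{\ell_\omega}-1)Df]}{\mathbf Ee^\ell}+\mathbf E\Big[Df\Big((J-1)\sum_j\kappa_{j,\omega}Db_j+J\Delta\kappa_{i,\omega}Db\Big)\Big].$$
In absolute value this is at most $O(\eta)\,\mathbf E\big[|Df|\,(\mu_\omega+K_\omega(\mu_\omega+\mu_{\tilde\omega}+\mathbf E\mu))\big]$. Lemma 4 removes the factor $K_\omega$, and the two states are symmetric. The triangle inequality through a third independent state gives $\mathbf E\mu\cdot\mathbf E|Df|\le2\mathbf E[\mu_\omega|Df|]$. So for an absolute constant $C\ge1$,
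$$|\langle f,Q(b,v')-Q(b,v)\rangle|\le C\eta\,\mathbf E[\mu_\omega|Df|].\tag{4}$$
When $f$ is the indicator of $g$, the right side is $O(\eta)P(g)$. Changing $b$ also moves $Q(g)$ by $O(\eta)P(g)$, because $\kappa_{i,\omega}\le\eta$. This proves the first claim.

*Step 2: changing the stakes.* Let $f=\Delta b$, so that $|Df|\le2$. Since $F$ is quadratic in $b$,
$$F(b',v')-F(b,v')=\langle f,Q(b,v')\rangle+\tfrac12\mathbf E[J\kappa'_{i,\omega}(Df)^2].$$
The last term is at least $\frac{\eta\epsilon}{32}\mathbf E[k'_\omega(Df)^2]$. Where $Df\neq0$, apply (2) with $\delta=\epsilon|Df|/(192C)$. This bounds the right side of (4) by
$$O(\eta/\epsilon)\,\mathbf E[B_\omega]+\frac{\eta\epsilon}{32}\mathbf E[k'_\omega(Df)^2].$$
Hence $F(b',v')-F(b,v')\ge\langle\Delta b,Q(b,v)\rangle-O(\eta/\epsilon)\mathbf E[B_\omega]$.

*Step 3: changing the values.* We have
$$F(b,v')-F(b,v)=\mathbf E[(J-1)H]+\tfrac12\mathbf E[J\Delta\kappa_{i,\omega}(Db)^2].$$
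By (3), the bound $\mu^2\le24B/\epsilon$, and Lemma 4, this equals
$$\mathbf E[\alpha_\omega\Delta r_\omega+\beta_\omega\Delta k_\omega]\pm O(\eta^2/\epsilon)\,\mathbf E[B_\omega].$$
Differentiating $\Delta u=\langle x,\Delta v\rangle+B$ in $t$ gives $\Delta r=\langle\dot x,\Delta v\rangle+\dot B$ and $\Delta k=\langle\ddot x,\Delta v\rangle+\ddot B$. Here $|\dot B|\le B/\epsilon$ and $|\ddot B|\le B/\epsilon^2$. Using Lemma 4 again, we get $F(b,v')-F(b,v)=\langle\Delta v,\Gamma\rangle\pm O(\eta/\epsilon)\mathbf E[B_\omega]$. Adding Step 2 proves the second claim. ■

*Proof of Theorem 2:* Let $\bar Q$ be the distribution on states that draws $g$ from $Q$ and then $t$ from $P(\cdot\mid g)$. For bidder $i$, let $W$ be $1-C'\eta$ times the distribution $\bar Q$ that results when $i$ reports zero. Then $W$ does not depend on $i$'s report. By Lemma 5, for a suitable constant $C'$ and large $M$, every report satisfies
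$$P/4\le(1-O(\eta))\bar Q\le W\le\bar Q .$$

*Allocation.* Bidder $i$ receives the pair $(g,a)$ with probability
$$\int x_{(g,t),a}\,W(g,dt)+\Gamma_{g,a},$$
and the remaining probability $Q(g)-W(g)$ goes to $(g,\emptyset)$. The coordinates of $\Gamma_g$ sum to zero. By Lemma 4, $|\Gamma_{g,a}|\le O(\eta/\epsilon)P(g)\mathbf E[x_{\omega,a}\mid g]$. So for large $M$ these probabilities are nonnegative, and their marginal on $\mathcal G$ is $Q$. The mechanism can therefore draw $g$ first and then draw each bidder's option conditionally on $g$.

*Truthfulness.* Let $U=F+\int u_\omega\,dW$. By Lemma 5, the left side of (1) exceeds the right side by at least $\int B_\omega\,dW-O(\eta/\epsilon)\mathbf E[B_\omega]$. This is nonnegative for large $M$.

*Payments.* We have $\langle b,Q\rangle\ge F$ and $U(0)\ge0$. Also,
$$\langle x_\omega,v\rangle-u_\omega=\int\psi(t-\tau)(1-\tau)q(\tau)\,d\tau\ge r_\omega-t-2\epsilon .$$
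So the bidder pays at least $\int(r_\omega-t)\,dW-2\epsilon-|\langle v,\Gamma\rangle|$. Since $R_{(g,t+1+y)}\le R_{(g,t)}-ny$, we have $P(t>1+y)\le e^{-y/\epsilon}$ for $y\ge0$. In particular, replacing $W$ by $\bar Q$ changes the integral by $O(\eta)$.

To bound $\langle v,\Gamma\rangle$, let $N_\omega=\int\psi(t-\tau)\,|dv_{a_\tau}|$. This function is slow, and $|\langle\dot x,v\rangle|\le N$ and $|\langle\ddot x,v\rangle|\le N/\epsilon$. Hence $|\langle v,\Gamma\rangle|\le O(\eta)\mathbf E[N_\omega]$.

The bidder is indifferent wherever $a_\tau$ changes, so $dv_{a_\tau}=(1-\tau)\,dq(\tau)$. Thus $v_{a_\tau}$ is unimodal in $\tau$ and has total variation at most 2. Discounts in $[-1,3]$ contribute at most $2k_\omega$ to $N_\omega$. For any other $\tau$, we have $\mathbf E[\psi(t-\tau)]\le2e^{-1/\epsilon}/\epsilon\le1$. So $\mathbf E[N_\omega]\le2\mathbf E[k_\omega]+2$. Summing over bidders and using Lemma 4, the expected profit is at least
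$$\mathbf E_{\bar Q}[R_\omega]-O(\epsilon n+\eta n).$$

*Selection.* Let $R_0=\mathrm{OPT}_{\mathcal G}-1-\epsilon n(1+\ln n)$. Take an optimal $g$ and any $t\in[\epsilon\ln n,\epsilon\ln n+\epsilon]$. A negative discount then has probability at most $1/n$, so $R_{(g,t)}\ge R_0$. The normalizing constant of $P$ is therefore at least $\epsilon e^{\eta R_0}$.

Every state satisfies $R_\omega\le\mathrm{OPT}_{\mathcal G}+n-nt\le R_0+n(2-t)$. Hence
$$\mathbf E\big[e^{\eta(R_0-R)_+/2}\big]\le1+\frac1\epsilon\sum_g\int_0^\infty\min\{1,e^{\eta(R-R_0)/2}\}\,dt\le1+\frac{4|\mathcal G|}\epsilon .$$
By Jensen's inequality and $\bar Q\le\frac32P$, we get $\mathbf E_{\bar Q}[R]\ge R_0-\frac3\eta\ln(1+4|\mathcal G|/\epsilon)$. The total loss is $O(\sqrt n\ln(n|\mathcal G|))$. ■

## 4 Combinatorial Auctions with Network Effects

There are now $m$ goods in unlimited supply, and the options are the bundles $a\in\{0,1\}^m$. The public outcome is the realized vector of adoption rates, $y=\frac1n\sum_ja_j$. Stakes $b_i(y)$ and values $v_i(y,a)$ lie in $[0,1]$ and depend arbitrarily on $y$. The class $\mathcal G$ is a finite set of price lists, with no costs.

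An *equilibrium* of $g$ is an allocation with rates $y^*$ in which each bidder's bundle maximizes $v_i(y^*,a)-p_i^g(a)$. This is the fulfilled-expectations notion of [10]. Let $\mathrm{OPT}_{\mathcal G,\epsilon}$ be the largest revenue of an equilibrium with $y^*\in[\epsilon,1-\epsilon]^m$, or zero if there is none.

**Theorem 3** *There is a fixed polynomial with the following property. If $\epsilon\le1/8$ and $n\ge\mathrm{poly}(m/\epsilon)\ln(2n|\mathcal G|)$, then some truthful mechanism has expected revenue at least $\mathrm{OPT}_{\mathcal G,\epsilon}-O(\epsilon n)$ on every profile.*

*Proof:* Set
$$M=\frac{32}{\epsilon^4},\quad\tau=\frac\epsilon{4Mm},\quad\sigma=\frac{\epsilon\tau}m,\quad L=3Mm,\quad\eta=\frac{\epsilon\sigma}{8L^2},\quad\kappa=\epsilon\eta .$$
Let $O$ consist of the triples $o=(g,y,\zeta)$ with $y\in[\epsilon,1-\epsilon]^m$ and $\|\zeta\|_1\le\epsilon$, where $y$ and $\zeta$ lie in $\frac1n\mathbb Z^m$. Then $|O|\le|\mathcal G|(2n+1)^{2m}$.

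Under $o$, the price of bundle $a$ is $p_{i,o}(a)=(1-\tau)p_i^g(a)+\zeta\cdot a$. The menu is given by
$$x_{i,o}(a)\propto e^{(v_i(y,a)-p_{i,o}(a))/\sigma},\qquad u_{i,o}=\sigma\ln\frac{\sum_ae^{(v_i(y,a)-p_{i,o}(a))/\sigma}}{\sum_ae^{-p_{i,o}(a)/\sigma}} .$$
Let $r_{i,o}$ and $d_{i,o}$ be the expectations of $p_i^g(a)$ and $a$ under this lottery. Its entropy is at most $m$, so the menu price is at least $r_{i,o}-\tau-\epsilon-\sigma m\ge r_{i,o}-3\epsilon$. Using bars for averages over all bidders, let
$$\Phi_o=\bar r_o-M\|\bar d_o-y\|_2^2 .$$

The mechanism is as follows.

1. Order the bidders at random, and call the first $n_0=\lfloor\epsilon^2n/4\rfloor$ the sample. Define $\hat\Phi_o$ like $\Phi_o$, but with averages over the sample. Run CEW on the sample with scores $S_o=\eta n_0\hat\Phi_o$, obtaining $o=(g,y,\zeta)$.
2. The *quota* of good $l$ is $ny_l$ minus the number of copies allocated so far. While every quota is strictly between zero and the number of remaining bidders, serve the next bidder from its menu under $o$.
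3. Fill the quotas exactly by giving bundles to the remaining bidders for free, ignoring their reports.

*Truthfulness.* After step 1, every quota lies in $[0,n-n_0]$. Step 2 keeps each quota between zero and the number of remaining bidders. So the realized rates equal $y$ for all reports and all coin flips. A bidder outside the sample can affect neither $y$ nor whether it is offered its menu, so it has no reason to lie. For the sample, it suffices to verify Definition 3.

The score $s$ is a quadratic function of a bidder's lottery $x$. Its gradient $f$ always satisfies $\|f\|_\infty\le\eta L$, and its second-order term is at most $\eta L\|\Delta x\|_1^2$ in absolute value. Take $\gamma_a=x_a(f_a-\langle x,f\rangle)/\sigma$, and let $\xi_a=\ln(x'_a/x_a)=(\Delta v_a-\Delta u)/\sigma$. Then
$$B/\sigma=-\mathbf E_x[\xi]=\mathbf E_x[e^\xi-1-\xi],$$
and Pinsker's inequality gives $\|\Delta x\|_1^2\le2B/\sigma$. Furthermore,
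$$|\langle f,\Delta x\rangle-\langle\gamma,\Delta v\rangle|=\big|\mathbf E_x[f(e^\xi-1-\xi)]+\mathbf E_x[f]\,\mathbf E_x[\xi]\big|\le2\eta LB/\sigma .$$
So (a) and (b) hold, because $4\eta L/\sigma\le1/6$. Also $(\Delta s)^2\le2\eta^2L^2B/\sigma=\kappa B/4$, which is (c).

*A good outcome exists.* Payments are nonnegative, so we may assume that an admissible equilibrium exists. Take the best one, with price list $g$, rates $y^*$ and revenue $nr^*$. Over all profiles of lotteries, maximize the concave function
$$\frac1n\sum_i\Big(\mathbf E_{x_i}[v_i(y^*,a)-(1-\tau)p_i^g(a)]+\sigma\,\mathrm{Ent}(x_i)\Big)-\frac12\|\bar d-y^*\|_2^2,$$
where Ent denotes entropy. By the first-order conditions, the maximizer consists of the menu lotteries for $\zeta=\bar d-y^*$.

The equilibrium maximizes each $v_i(y^*,a)-p_i^g(a)$ and incurs no penalty. Comparing the maximizer with it gives
$$\tfrac12\|\zeta\|_2^2\le\tau(\bar r-r^*)+\sigma m=\tau(\bar r-r^*+\epsilon).$$
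Hence $\bar r\ge r^*-\epsilon$ and $\|\zeta\|_2^2\le4\tau$. It follows that $M\|\zeta\|_2^2\le\epsilon$ and $\|\zeta\|_1\le\epsilon$. Rounding $\zeta$ toward zero onto the grid changes each probability by a factor $e^{\pm2m/(n\sigma)}$. For $n$ as in the theorem, we obtain $\max_o\Phi_o\ge r^*-3\epsilon$.

*Revenue.* Draw in advance a bundle $a_{i,o}$ from $x_{i,o}$ for every $i$ and $o$, to be used in step 2. By Hoeffding's inequality (Appendix A) and a union bound, with probability at least $1-\epsilon$ the following hold for every $o$ and every prefix length $j$:
$$|\hat\Phi_o-\Phi_o|\le\epsilon,\qquad\Big\|\sum_{i\le j}a_{i,o}-j\bar d_o\Big\|_\infty\le\frac{\epsilon^2n}4 .$$
With probability at least $1-\epsilon$, the outcome drawn by CEW satisfies
$$\hat\Phi_o\ge\max\hat\Phi-2\epsilon-\frac{\ln(|O|/\epsilon)}{\eta n_0}\ge\max\hat\Phi-3\epsilon .$$
On these events $\Phi_o\ge r^*-8\epsilon\ge-1$. So $\bar r_o\ge r^*-8\epsilon$ and $\|\bar d_o-y\|_2\le\epsilon^2/4$.

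After $j$ bidders, each quota is then within $\frac34\epsilon^2n$ of $(n-j)y_l$. Step 2 therefore continues as long as $n-j\ge\epsilon n$. All but $2\epsilon n$ bidders pay at least $r_{i,o}-3\epsilon$, and the theorem follows. ■

## 5 Lower Bounds and a Characterization

### 5.1 Profit Maximization: Lower Bounds

A loss of $\Omega(\sqrt n)$ is necessary even without stakes, by the standard argument used in [2]. Sell one good at price $1/2$ or $1$ to bidders whose values are independent and uniform on $\{1/2,1\}$. A truthful mechanism earns at most $n/2$ in expectation, while the better of the two prices earns $n/2+\Omega(\sqrt n)$.

The mechanisms of [2] are universally truthful. With stakes, that requirement is far more costly.

**Theorem 4** *There is a class with two decisions and one good on which every universally truthful mechanism has loss at least $n/32-\sqrt n$ on some profile.*

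*Proof:* The seller either builds a digital good at cost $n/8$ and lists it at price $1/2$, or does nothing. Let $I$ be a uniformly random set of bidders, and give the zero type to those outside $I$. In profile $A_I$, members of $I$ have value $1/2$ for the good and no stake. In profile $Z_I$, they have value 0 and a stake of 1 in its being built. The expected optimum is at least $n/8$ on $A_I$, and the optimum is 0 on $Z_I$.

Fix a deterministic truthful mechanism. Switching one member from the first type to the second strictly raises its utility for every outcome in which the good is built, and leaves the other outcome unchanged. Adding the two incentive constraints shows that the switch cannot stop the good from being built. So if the mechanism builds on $A_I$, then it builds on $Z_I$.

Let $\chi(I)$ indicate building on $Z_I$. A member of $I$ can report zero, so it pays at most $\chi(I)-\chi(I\setminus\{i\})$. As in public goods problems [12], the expected revenue on $Z_I$ is therefore small: it is at most $\mathbf E[\chi(I)(2|I|-n)]\le\sqrt n$.

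Now let $\phi$ be the probability that the randomized mechanism builds on $A_I$. No bidder there pays more than the value it receives, so the expected loss is at least $n/8-3\phi n/8$. On $Z_I$ it is at least $\phi n/8-\sqrt n$. The first bound gives the theorem if $\phi\le1/4$, and the second does otherwise. ■

### 5.2 Which Objectives Can Be Learned

Fix $\mathcal G$ and the option sets, the same for all bidders, and allow all types $(b,v)$. Let $\rho(g,b,v)$ be an objective that is continuous in the type.

**Definition 4** *The objective $\rho$ is* truthfully learnable *if, for every vector $c\in\mathbb R^{\mathcal G}$ of costs per bidder, there are truthful mechanisms whose decision maximizes $\sum_i\rho(g,b_i,v_i)-nc_g$ up to an expected error $o(n)$, uniformly over profiles.*

**Theorem 5** *Let $|\mathcal G|\ge3$. A continuous objective is truthfully learnable if and only if*
$$\rho(g,b,v)=\lambda(v)\,b(g)+r(g,v)+\rho_0(b,v)$$
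*for some continuous functions $\lambda\ge0$, $r$ and $\rho_0$.*

*Proof:* **Necessity.** Fix $v$ and two decisions $g,\tilde g$, and let $\delta(b)=\rho(g,b,v)-\rho(\tilde g,b,v)$. Suppose that $\delta(b')>\delta(b)$. Choose $c_g-c_{\tilde g}$ strictly between these two numbers, and make every other decision very costly.

Let $Q_j$ be the law of the decision when $j$ bidders have type $(b',v)$ and the rest have type $(b,v)$. As $n$ grows, $Q_0$ concentrates on $\tilde g$ and $Q_n$ concentrates on $g$. Add the two incentive constraints of the bidder who switches at step $j$. The private options cancel, since the two types share $v$, and we get $\langle b'-b,Q_j-Q_{j-1}\rangle\ge0$. Summing over $j$ and passing to the limit gives $b'(g)-b'(\tilde g)\ge b(g)-b(\tilde g)$.

By continuity, it follows that $\delta(b)=f_{g\tilde g}(b(g)-b(\tilde g))$ for a continuous nondecreasing function $f_{g\tilde g}$ on $[-1,1]$. For any three distinct decisions, numbered 1, 2 and 3,
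$$f_{12}(x)+f_{23}(y)=f_{13}(x+y)\qquad\text{whenever }|x|,|y|,|x+y|\le1 .$$
Setting $x=0$ or $y=0$ shows that all the functions $f_{g\tilde g}-f_{g\tilde g}(0)$ coincide. The common function is additive and continuous, so it equals $\lambda(v)x$ for some $\lambda(v)\ge0$. Then $\rho(g,b,v)-\lambda(v)b(g)-\rho(g,0,v)$ does not depend on $g$. This is the stated form, and its terms are continuous because $\rho$ is.

**Sufficiency.** Discard $\rho_0$, absorb $c$ into $r$, and fix $\epsilon>0$. At an error of $O(\epsilon)$ per bidder, we may take $\lambda$ and $r$ to be smooth, with $\lambda\ge\epsilon$. Let
$$Q(g)\propto\exp\Big(\eta\sum_j\big(\lambda(v_j)b_j(g)+r(g,v_j)\big)\Big).$$
Draw the decision uniformly with probability $\epsilon$, and from $Q$ otherwise.

Fix a bidder with type $(b,v)$. Let $Q^\tau$ be $Q$ with this bidder's stakes multiplied by $\tau$. Define
$$F=\int_0^1\langle b,Q^\tau\rangle\,d\tau,\qquad U=(1-\epsilon)F+\frac\epsilon{|\mathcal G|}\sum_g\Big(b(g)+\ln\sum_ae^{v(g,a)}\Big).$$
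The function $\eta\lambda(v)F$ is a difference of log-partition functions, so $\nabla_bF=Q$. Thus $\nabla_bU$ is the law of the decision.

In the following estimates, constants may depend on $\epsilon$, $\lambda$ and $r$, but not on $n$ or the other reports. The first and second derivatives of $F$ in $v$ are $O(\eta)$. Along a direction $(f,w)$ in type space, the second derivative of $F$ is
$$\eta\lambda\,\mathrm{Var}_Q(f)+2\eta\,\mathrm{Cov}_Q(f,\ \partial_wr+b\,\partial_w\lambda)\pm O(\eta)\|w\|^2 .$$
By Cauchy-Schwarz and $\lambda\ge\epsilon$, this is at least $-O(\eta)\|w\|^2$. The last term of $U$ is strongly convex in $v$, because $v$ is bounded and $v(g,\emptyset)$ is fixed at 0. So $U$ is convex for a small enough $\eta$ that does not depend on $n$.

For $a\ne\emptyset$, give the bidder the pair $(g,a)$ with probability $\partial U/\partial v(g,a)$, and otherwise give it $\emptyset$. The last term of $U$ assigns every option, including $\emptyset$, a probability bounded away from zero, while $F$ contributes only $O(\eta)$. So for small $\eta$ this is a lottery, and Lemma 1 applies. The error is $O(\epsilon n)+\ln|\mathcal G|/\eta$, where the first constant depends only on $\rho$ and $c$. Letting $\epsilon$ tend to zero slowly completes the proof. ■

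When there are no private options, Theorem 5 is an analogue of Roberts' theorem for additive objectives that allows randomization and $o(n)$ error. For example, $\sum_i\ln(1+b_i(g))$ is not truthfully learnable, although the exponential mechanism optimizes it with approximate truthfulness. Profit avoids this obstruction because it depends only on the values $v$.

## 6 Conclusions and Discussion

The reduction of [2] obtains truthfulness by keeping each bidder unaffected by what is learned from its bid. We have shown that a seller who can offer lotteries may instead let the bidder be affected, and correct for the effect in the bidder's own allocation. The loss then has nearly the same dependence on $n$.

Several questions remain open. The first is whether a loss of $O(\sqrt{n\ln|\mathcal G|})$ is possible with stakes. The second is whether our mechanisms can be driven by an arbitrary approximation algorithm for the pricing problem, in place of weights on all of $\mathcal G$. The third is whether Theorem 3 holds without the restriction on adoption rates. Finally, our correction relies on each bidder having a part of the allocation that nobody else cares about, and it would be interesting to handle stakes in the allocations of particular rivals.

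## A Concentration Inequalities

Section 4 uses Hoeffding's inequality [7] in the following form.

**Theorem 6** *Let $X$ be a sum of $j$ random variables with values in $[0,1]$. Suppose that they are independent, or that they are drawn without replacement from a finite population. Then $\mathbf{Pr}\{|X-\mathbf E X|\ge y\}\le2e^{-2y^2/j}$ for all $y>0$.*

It also uses Pinsker's inequality: any two distributions $x,x'$ on a finite set satisfy $\|x-x'\|_1^2\le2\sum_ax_a\ln(x_a/x'_a)$.
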